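# Functional Linear Regression with Contaminated Predictors: The Exact Value of Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a functional predictor is observed with white noise of unknown covariance, its serial dependence can identify the slope function. We determine how much information this dependence carries. The answer is the covariance operator of the best linear interpolant of one observed curve from all the others, which equals the arithmetic mean minus the harmonic mean of the observed spectral density. Under regularity conditions, the minimax risk over a Sobolev ellipsoid agrees, including its leading constant, with that of a Gaussian inverse problem governed by this operator. We construct an estimator that attains this risk without knowing the dynamics or the noise covariance. No eigen-gap, commutativity or mixing condition is imposed. For fractionally integrated predictors we obtain the risk in closed form and find a phase transition at memory parameter $d=1/4$. Above it, dependence improves the exponent of the optimal rate, which tends to that for uncontaminated data as $d\to1/2$. For $d\ge1/4$, knowing the noise covariance does not even improve the leading constant.

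*Some key words:* Errors-in-predictors; Functional linear regression; Instrumental variables; Linear interpolation; Long memory; Pinsker constant.

## 1 Introduction

In functional linear regression, the best achievable accuracy for the slope function is well understood when the predictor curves are independent and free of error. It is governed by their covariance operator. Hall and Horowitz (2007) found the optimal rate, and Meister (2011) found the sharp constant.

Curves collected over time are often dependent and noisy. Following Bathia, Yao and Ziegelmann (2010), Chen, Guo and Qiao (2022) studied the model

$$Y_t=\langle X_t,\beta_0\rangle+\varepsilon_t,\qquad W_t=X_t+e_t,\qquad t=1,\dots,n, \tag{1}$$

where only $(Y_t,W_t)$ is observed and $e_t$ is white noise with an arbitrary covariance operator $C_e$. For independent Gaussian curves, $\beta_0$ is not identified without further structure, such as that in Chakraborty and Panaretos (2017). Chen et al. observed that the autocovariances $C_k$, $k\neq0$, of $X_t$ are unaffected by the noise. They estimated $\beta_0$ through the operator $K=\sum_{k=1}^LC_kC_k^*$, with $L$ fixed, and asked whether their rate is optimal. Behind that question is a more basic one. For a given predictor process, how much can serial dependence reveal about the slope, and which procedure extracts all of it?

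Related work has taken other directions. Chang et al. (2024) treat high-dimensional predictors, and Nam and Seo (2025) allow finitely many stochastic trends. Florens and Van Bellegem (2015), Seong and Seo (2021) and Seo (2026) develop estimation or inference for a given functional instrument. Johannes (2016) obtains minimax rates for independent data with an external instrument, when all operators are diagonal in the Fourier basis. For finite-dimensional time series models, Hansen (1985) bounds the variance within a class of moment estimators, and Sueishi (2026) proves efficiency bounds for finitely many moment restrictions under mixing. These results do not give the minimax risk in (1). There the instruments are the predictors themselves, at infinitely many lags, and the endogeneity $C_e\beta_0$ is tied to the slope.

This paper makes three contributions. First, we identify the operator $\Theta$ that takes the place of the predictor covariance, and prove a lower bound in terms of $\Theta$ for every sample size. Second, we construct an estimator that attains the bound with the exact constant. The signal, the noise and the slope class need not share eigenfunctions. Third, we show that strong dependence changes the degree of ill-posedness. Suppose that the signal and noise have eigenvalues of orders $j^{-a}$ and $j^{-b}$, with $a>b$, and that the signal has memory parameter $d$. For slopes of smoothness $s\ge\kappa$, the minimax rate is

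$$n^{-2s/(2s+\kappa+1)},\qquad \kappa=b+(a-b)\min\Big(2,\frac1{2d}\Big), \tag{2}$$

with a logarithmic gain at $d=1/4$. For $d>1/4$, no risk bound based on a fixed number of autocovariances can reach this rate.

Several ingredients are classical. The interpolation formula goes back to Kolmogorov; see Rozanov (1967). The best linear predictor is the usual optimal instrument, and sample splitting for instruments appears in Angrist and Krueger (1995). Robinson (1986, 1994) exploited frequencies at which a regressor dominates the error. Our treatment of ellipsoids builds on Pinsker (1980), the Bayes duality of Pilz (1986) and the van Trees argument of Belitser and Levit (1995). Pathak, Wainwright and Xiao (2024) use a related trace formula for error-free designs, and Hirshberg and Wager (2021) choose weights by minimizing an empirical worst-case risk.

Section 2 presents the model, the operator $\Theta$ and the estimator. Section 3 gives the general theory, and Section 4 treats long memory. The theorems are proved in Appendix A and the technical lemmas in Appendix B.

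## 2 Methodology

### 2.1 Model setup

Let $\mathcal H$ be the space of square integrable functions on a compact interval. Fix an orthonormal basis $\{\phi_j\}$, and let $\Pi_J$ project onto its first $J$ elements. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm, and $\preceq$ is the usual order. Diagonal operators refer to $\{\phi_j\}$. For $s,Q>0$, the slope class is

$$\mathcal B=\Big\{\beta:\sum_jj^{2s}\langle\beta,\phi_j\rangle^2\le Q\Big\}=\{Dx:\|x\|\le1\},\qquad D=\mathrm{diag}(Q^{1/2}j^{-s}).$$

Integrals over frequencies are taken with respect to $d\omega/(2\pi)$ on $[-\pi,\pi]$. The spectral density operator $F$ of $\{W_t\}$ satisfies $F(-\omega)=\overline{F(\omega)}$ and

$$\mathrm{Var}\sum_k\langle W_k,x_k\rangle=\int\langle x(\omega),F(\omega)x(\omega)\rangle,\qquad x(\omega)=\sum_kx_ke^{ik\omega}.$$

We assume that $C_W=\int F$ is injective and has finite trace. Write

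$$u_t=Y_t-\langle W_t,\beta_0\rangle=\varepsilon_t-\langle e_t,\beta_0\rangle .$$

Fix $0<\sigma_0<\sigma$. Let $\mathcal P(F)$ consist of all models (1) with the following properties.

1. The sequences $\{X_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are centered and mutually independent. The first is stationary, the other two are i.i.d., and $\{W_t\}$ has spectral density $F$.
2. $\beta_0\in\mathcal B$, $\mathrm{Var}(\varepsilon_t)\ge\sigma_0^2$ and $\mathrm{Var}(u_t)\le\sigma^2$.
3. All $\langle X_t,x\rangle$, $\langle e_t,x\rangle$ and $\varepsilon_t$ lie in the closed linear span of a sequence of independent standardized variables. Their sub-Gaussian norms are bounded by a fixed constant, large enough to include the Gaussian case.

The division of $W_t$ into signal and noise is thus left unspecified. The minimax risk is

$$\mathcal R_n(F)=\inf_{\widehat\beta}\sup_{\mathcal P(F)}E\|\widehat\beta-\beta_0\|^2,$$

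where the estimators are allowed to depend on $F$.

### 2.2 Main idea

Define the interpolant $Z_t$ by letting $\langle Z_t,h\rangle$ be the projection of $\langle W_t,h\rangle$ onto the closed span of $\{\langle W_k,x\rangle:k\ne t,\ x\in\mathcal H\}$. Put

$$\Delta_t=W_t-Z_t,\qquad \Theta=\mathrm{Cov}(Z_t),\qquad H=\mathrm{Cov}(\Delta_t).$$

Then

$$\Theta=C_W-H=\int F-\Big(\int F^{-1}\Big)^{-1}, \tag{3}$$

where the harmonic mean is interpreted as in Lemma 1. Since $Z_t$ is also the projection of $X_t$, we have $\Theta\preceq C_0=\mathrm{Cov}(X_t)$.

To see why $\Theta$ matters, consider a Gaussian model with $C_e\beta_0=Hv$. The regression of $Y_t$ on the whole predictor process is

$$\langle Z_t,\beta_0\rangle+\langle\Delta_t,\beta_0-v\rangle.$$

Because $C_e$ is unknown, $v$ acts as a nuisance parameter, and only the first term is informative. This suggests comparing (1) with the observation of $\Theta^{1/2}\beta_0$ in Gaussian white noise of level $\sigma n^{-1/2}$. For a bounded operator $A$ from $\mathcal H$ to a Hilbert space, define

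$$R(T,A)=\|(I-TA)D\|^2+\frac{\sigma^2}n\|T\|_{\mathcal S}^2,\qquad r_n(A^*A)=\inf_TR(T,A). \tag{4}$$

Lemma 2 shows that the infimum depends only on $A^*A$. The linear minimax risk of the comparison problem is $r_n(\Theta)$.

### 2.3 Estimation procedure

Choose integers $J$ and $L$, and let $U_t=(\langle W_t,\phi_1\rangle,\dots,\langle W_t,\phi_J\rangle,Y_t)^\top$. The instrument vector $V_t$ stacks the differences

$$U_{t+k}-U_{t+1},\qquad 0<|k|\le L,\quad k\neq1.$$

It has dimension $q=(2L-1)(J+1)$. Taking differences removes the effect of a spectral pole at frequency zero. Including the responses removes a variance term that arises when both leads and lags serve as instruments.

Let $m=\lceil n/\log n\rceil$. Put $\mathcal T_1=\{L+1,\dots,m-L\}$ and $\mathcal T_2=\{m+L+1,\dots,n-L\}$, with sizes $n_1$ and $n_2$. Define

$$\widehat\Sigma_i=\frac1{n_i}\sum_{t\in\mathcal T_i}V_tV_t^\top,\qquad \widehat A_ih=\frac1{n_i}\sum_{t\in\mathcal T_i}V_t\langle W_t,h\rangle .$$

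We first solve the convex problem

$$\widehat T=\arg\min_{T:\mathbb R^q\to\mathcal H}\Big\{\|(I-T\widehat A_1)D\|^2+\frac{\sigma^2}n\mathrm{tr}(T\widehat\Sigma_1T^*)\Big\}. \tag{5}$$

We then compute

$$\widetilde\beta=\{I+\widehat T(\widehat A_2-\widehat A_1)\}^{-1}\,\widehat T\Big(\frac1{n_2}\sum_{t\in\mathcal T_2}V_tY_t\Big). \tag{6}$$

The estimator $\widehat\beta$ is the projection of $\widetilde\beta$ onto $\mathcal B$. We set $\widehat\beta=0$ if $\widehat\Sigma_1$ or the operator in braces is not invertible. The procedure uses $(s,Q,\sigma)$, but neither $F$ nor $C_e$.

## 3 Theoretical properties

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on the model in $\mathcal P(F)$.

**Condition 1.** There is $\rho\in[0,1)$ such that $F(\omega)\preceq C(1+|\omega'/\omega|)^\rho F(\omega')$ for all nonzero $\omega,\omega'\in[-\pi,\pi]$.

Condition 1 holds if $F$ lies between two multiples of a finite sum $\sum_i|\omega|^{-2d_i}G_i$, with $0\le d_i<1/2$ and arbitrary nonnegative operators $G_i$. It allows the memory to vary with direction. If the signal satisfies it, so does $W_t$ for every $C_e$. Integrating it in $\omega$ and in $\omega'$ gives, for some $c_0\in(0,1]$,

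$$c_0C_W\preceq F(\omega)\preceq C|\omega|^{-\rho}C_W. \tag{7}$$

The linear minimax risk of the hardest one-dimensional subproblem is

$$w_n(\Theta)=\sup_{h\in\mathcal B\setminus\{0\}}\frac{\|h\|^2}{\|D^{-1}h\|^2+n\sigma^{-2}\langle h,\Theta h\rangle}.$$

**Theorem 1.** *Suppose that Condition 1 holds. Then, for all $n$:*

*(i) $\mathcal R_n(F)\ge c\,r_n(\Theta)$.*

*(ii) For each $\eta>0$ there is $C_\eta$, independent of $n$, such that $\mathcal R_n(F)\ge(1-\eta)r_n(\Theta)-C_\eta w_n(\Theta)$.*

For the upper bound, let $\mathcal V_{J,L}$ be the space of variables $\sum_{0<|k|\le L}\langle W_k,x_k\rangle$ with $x_k=\Pi_Jx_k$ and $\sum_kx_k=0$. Let $\langle h,\Theta_{J,L}h\rangle$ be the variance of the projection of $\langle W_0,h\rangle$ onto $\mathcal V_{J,L}$. For $J=\infty$ we take the closure of this space.

**Theorem 2.** *Suppose that Condition 1 holds, $J\ge n^{1/(2s)}$ and $JL^2r_n(\Theta_{J,L})\log^3n\to0$. Then*

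$$\sup_{\mathcal P(F)}E\|\widehat\beta-\beta_0\|^2\le\{1+o(1)\}\,r_n(\Theta_{J,L}).$$

Some approximation condition is needed for the two bounds to meet, since the dependence could occur at lags exceeding $n$. Let $\mathcal L_t$ be the closed span of the scores $\langle W_t,\phi_j\rangle$, $j\ge1$, and let $\mathcal L_t^J$ be the span of the first $J$ of them. By (7), $F=C_W^{1/2}\bar FC_W^{1/2}$ for a unique bounded operator $\bar F(\omega)$.

**Condition 2.** There is $\gamma>0$ such that:

(i) $\bar F$ is continuously differentiable on the circle away from zero, with $\pm\bar F'(\omega)\preceq C|\omega|^{-1}\bar F(\omega)$;

(ii) $E\|W_t-\Pi_JW_t\|^2\le CJ^{-2\gamma}$ for all $J$;

(iii) $|\mathrm{Corr}(\xi,\xi')|\le CJ^{-\gamma}$ for all $J$ and $k$, all $\xi\in\mathcal L_0$ orthogonal to $\mathcal L_0^J$, and all $\xi'\in\mathcal L_k^J$.

Part (iii) holds if the score series are mutually uncorrelated. It also holds if what remains of a curve after regression on its leading scores is mostly noise. For example, let $C_e=\mathrm{diag}(j^{-b})$ and $C_0\preceq C\,\mathrm{diag}(j^{-a})$, where $a>b$ and $C_0$ need not be diagonal. For $\xi=\langle W_0,x\rangle$ as in (iii), orthogonality gives $\langle\Pi_Jx,C_0x\rangle\le0$. Hence, with $x'=x-\Pi_Jx$, we have $\langle x,C_0x\rangle\le\langle x',C_0x'\rangle\le CJ^{b-a}\mathrm{Var}(\xi)$. This implies (iii), because only the signal is correlated over time.

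**Theorem 3.** *Suppose that Conditions 1 and 2 hold, $s\ge1$, and $r_n(\Theta)=O(n^{\delta-1})$ for some $0<\delta<\min(\gamma,1/2)/5$. Take $J=\lceil n^{1/2}\rceil$ and $L=\lceil n^{2\delta}\rceil$. Then:*

*(i) $c\,r_n(\Theta)\le\mathcal R_n(F)\le\sup_{\mathcal P(F)}E\|\widehat\beta-\beta_0\|^2\le\{1+o(1)\}r_n(\Theta)$.*

*(ii) If also $w_n(\Theta)=o\{r_n(\Theta)\}$, then*

$$\mathcal R_n(F)\sim\sup_{\mathcal P(F)}E\|\widehat\beta-\beta_0\|^2\sim r_n(\Theta).$$

**Remarks.** (a) The requirement on $r_n(\Theta)$ holds for all sufficiently large $s$ whenever $\Theta\succeq c\,\mathrm{diag}(j^{-\kappa})$ for some $\kappa$. Since $K\preceq L\|C_W\|\Theta$, it suffices to have such a bound for $K$ with some fixed $L$. We have not optimized the range of $\delta$.

(b) The condition in (ii) says that no single direction dominates the risk, as in Pinsker's theorem. It holds if $\Theta$ lies between two multiples of $\mathrm{diag}(j^{-\kappa})$. In that case $r_n\asymp n^{-2s/(2s+\kappa+1)}$ and $w_n\asymp n^{-2s/(2s+\kappa)}$.

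(c) The lower bound applies to estimators that know $F$, whereas $\widehat\beta$ does not use $F$. Under (ii), learning the dynamics therefore has no first-order cost. Adaptation to $(s,Q,\sigma)$ and partially observed curves are not treated here.

## 4 Long memory functional predictor

Long memory occurs in curve time series; see Li, Robinson and Shang (2020). To measure its effect, let

$$g(\omega)=|2\sin(\omega/2)|^{-2d}g_*(\omega),\qquad 0\le d<1/2,$$

where $g_*$ is positive, even, periodic and infinitely differentiable. Assume that $\int g=1$ and that $g$ is not constant, and put $G=g_*(0)$. This includes stationary invertible ARMA and fractional ARIMA dynamics. Consider

$$F(\omega)=\mathrm{diag}\{\lambda_jg(\omega)+\nu_j\},\qquad\lambda_j=c_Xj^{-a},\quad\nu_j=c_ej^{-b},\quad a>b>1. \tag{8}$$

Let $\mathcal R_n^\circ$ be the minimax risk over the subclass of $\mathcal P(F)$ in which $C_e=\mathrm{diag}(\nu_j)$ is known. With $\kappa$ as in (2), define

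$$\vartheta_n=\begin{cases}\dfrac{c_X^2}{c_e}\Big(\displaystyle\int g^2-1\Big),&0\le d<1/4,\\[3mm] \dfrac{2G^2c_X^2(a-b)}{\pi c_e(2s+\kappa+1)}\log n,&d=1/4,\\[3mm] \dfrac{c_e(Gc_X/c_e)^{1/(2d)}}{2d\,|\sin\{\pi/(2d)\}|},&1/4<d<1/2.\end{cases}$$

**Theorem 4.** *Suppose that (8) holds and $s\ge\kappa$. Take $J=\lceil n^{1/(2s)}\rceil$ and $L=\lceil n^{(s-1)/(3s+1)}\rceil$. Then:*

*(i) Both $\mathcal R_n(F)$ and $\sup_{\mathcal P(F)}E\|\widehat\beta-\beta_0\|^2$ are asymptotically equivalent to*

$$\frac{(2s+\kappa+1)Q}{\kappa+1}\left\{\frac{s\sigma^2}{(s+\kappa+1)(2s+\kappa+1)Q\,\vartheta_n\,n}\right\}^{2s/(2s+\kappa+1)}. \tag{9}$$

*(ii) $\mathcal R_n^\circ\asymp\mathcal R_n(F)$ for all $d$, and $\mathcal R_n^\circ\sim\mathcal R_n(F)$ for $d\ge1/4$.*

**Remarks.** (a) The choices of $J$ and $L$ depend only on $s$ and $n$. One estimator therefore attains (9) for every $(a,b,c_X,c_e,g)$ with $\kappa\le s$.

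(b) For $d<1/4$, contamination raises the degree of ill-posedness from $a$ to $2a-b$, and the strength of dependence affects only the constant. For $d>1/4$, $\kappa$ decreases with $d$ and tends to the error-free value $a$. The information about the $j$th coefficient then comes from frequencies of order $j^{-(a-b)/(2d)}$, where signal and noise have comparable power. The value $1/4$, at which $g$ ceases to be square integrable, is also critical for a fractional signal added to Brownian motion (Cheridito, 2001).

(c) Let $d>1/4$, and fix any $L_0$ for which $C_1,\dots,C_{L_0}$ are not all zero. Replace $g$ by the $\mathrm{AR}(L_0)$ spectral density with the same first $L_0$ autocorrelations. This leaves $C_e$ and $C_0,\dots,C_{L_0}$ unchanged. However, Theorem 1 and (18) below now give a lower bound of order $n^{-2s/(2s+2a-b+1)}$. Any risk bound that depends on the signal only through these autocovariances thus misses (9) by a power of $n$.

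(d) In the notation of Chen et al. (2022), this design has $\alpha=2a$, and our smoothness corresponds to $\tau=s+1/2$. Their smoothness condition becomes $s\ge2a$, which implies ours. Their rate, obtained under mixing, becomes $n^{-2s/(2s+4a+1)}$. For $(a,b,s)=(4,2,8)$ its exponent is $0.485$. The optimal exponent is $0.696$ under short memory and $0.744$ for $d=0.4$, compared with $0.762$ for independent error-free curves.

## Appendix A: Proofs of the theorems

### A.1 Proof of Theorem 1

Fix a small $\eta>0$. In this proof $C$ does not depend on $\eta$.

*Step 1: A Gaussian submodel.* Let $\beta_*=\eta D\phi_1$ and $v_*=c_0\beta_*/2$. For $h\in\mathcal H$, put $\beta=\beta_*+h$ and $v=v_*+h$. At $h=0$, Lemma 1 gives $\langle v,Hv\rangle=(c_0/2)\langle v,H\beta\rangle>0$. Hence there is $\delta_0\in(0,\eta]$ such that

$$0<\langle v,Hv\rangle\le c_0\langle v,H\beta\rangle\qquad\text{whenever }\|h\|\le\delta_0.$$

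We restrict $h$ to

$$\|h\|\le\delta_0,\qquad\|D^{-1}h\|\le1-\eta, \tag{10}$$

so that $\beta\in\mathcal B$. Define

$$C_ex=\frac{\langle Hv,x\rangle}{\langle v,H\beta\rangle}Hv.$$

Then $C_e\beta=Hv$. The Cauchy–Schwarz inequality and (7) give $C_e\preceq c_0H\preceq F(\omega)$.

Take independent Gaussian sequences, with $e_t$ of covariance $C_e$, $X_t$ of spectral density $F-C_e$, and

$$\mathrm{Var}(\varepsilon_t)=\sigma_1^2+\langle v,Hv\rangle-\langle v,H\beta\rangle,\qquad\sigma_1^2=(1-\eta)\sigma^2. \tag{11}$$

Then $\mathrm{Var}(u_t)=\sigma_1^2+\langle v,Hv\rangle$. Since $\|v\|+\|\beta\|\le C\eta$, the model with slope $\beta$ belongs to $\mathcal P(F)$ for small $\eta$. The law of $\{W_t\}$ does not depend on $h$.

*Step 2: Fisher information.* We give the estimator the whole sequence $\{W_t\}_{t\in\mathbb Z}$. By the definition of $\Delta_t$,

$$\mathrm{Cov}(\langle\Delta_t,v\rangle,W_k)=1_{\{t=k\}}Hv=-\mathrm{Cov}(u_t,W_k).$$

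So the sequence $\zeta_t=u_t+\langle\Delta_t,v\rangle$ is independent of $\{W_t\}$, and

$$Y_t=\langle W_t,\beta_*\rangle-\langle\Delta_t,v_*\rangle+\langle Z_t,h\rangle+\zeta_t .$$

The covariance matrix $\Omega$ of $(\zeta_1,\dots,\zeta_n)$ has entries

$$\Omega_{tk}=1_{\{t=k\}}\mathrm{Var}(u_t)-\mathrm{Cov}(\langle\Delta_t,v\rangle,\langle\Delta_k,v\rangle).$$

Its diagonal equals $\sigma_1^2$, and Lemma 1 gives $\Omega\succeq(1-C\eta)\sigma^2I$.

Differentiate with respect to $h$ in direction $x$. The diagonal of $\dot\Omega$ vanishes. For $t\ne k$, $\Delta_t$ is uncorrelated with $W_k$, so

$$\dot\Omega_{tk}=\mathrm{Cov}(\langle\Delta_t,v\rangle,\langle Z_k,x\rangle)+\mathrm{Cov}(\langle\Delta_k,v\rangle,\langle Z_t,x\rangle).$$

By (21), $\|\dot\Omega\|_{\mathcal S}^2\le C\eta^2n\langle x,\Theta x\rangle$. With $z=(\langle Z_t,x\rangle)_{t\le n}$, the Fisher information in direction $x$ is therefore

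$$E(z^\top\Omega^{-1}z)+\tfrac12\mathrm{tr}\{(\Omega^{-1}\dot\Omega)^2\}\le(1+C\eta)\,n\sigma^{-2}\langle x,\Theta x\rangle. \tag{12}$$

*Step 3: A prior.* Let $B:\mathbb R^k\to\mathcal H$ be injective, with range in that of $D$. Define

$$N=(1-\eta)^{-2}(D^{-1}B)^*(D^{-1}B)+\delta_0^{-2}B^*B,\qquad \Xi(B)=\mathrm{tr}\{B(I+n\sigma^{-2}B^*\Theta B)^{-1}B^*\}.$$

Suppose that

$$\mathrm{tr}\,N\le1-2\eta,\qquad\|N\|\le\eta^3. \tag{13}$$

Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1-\eta]$, vanishes on $[1,\infty)$ and has $|\chi'|\le2/\eta$. Put $h=By$, where $y$ has density $\pi$ proportional to $e^{-\|y\|^2/2}\chi(y^\top Ny)^2$. This prior has compact support, on which (10) holds.

For standard normal $y$, Chebyshev's inequality gives $E\chi(y^\top Ny)^2\ge1-2\eta$. Differentiating $\sqrt\pi$ then bounds the prior's information matrix:

$$I_\pi=4\int\nabla\sqrt\pi\,(\nabla\sqrt\pi)^\top dy\preceq\frac{(1+8\|N\|/\eta)^2}{1-2\eta}I\preceq(1+C\eta)I.$$

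The van Trees inequality states that the Bayes mean squared error matrix of any estimator of $y$ is at least $\{I_\pi+E_\pi I(y)\}^{-1}$, where $I(y)$ is the Fisher information (Van Trees, 1968; Gill and Levit, 1995). It applies here because the Gaussian family is smooth and $\sqrt\pi$ is smooth with compact support. Projecting an estimator of $h$ onto the range of $B$ and using (12), we obtain

$$\mathcal R_n(F)\ge(1-C\eta)\,\Xi(B)\qquad\text{whenever (13) holds}. \tag{14}$$

*Step 4: Choice of $B$.* By Lemma 2, $r_n(\Theta)$ is the supremum of $\Xi(B)$ over $\|D^{-1}B\|_{\mathcal S}\le1$. Fix such a $B$. For $0<t\le1$ we have $\Xi(tB)\ge t^2\Xi(B)$. For fixed $\eta$, a sufficiently small $t$, independent of $B$ and $n$, makes $tB$ satisfy (13). This proves (i).

For (ii), choose $j_0$ with $Qj_0^{-2s}\le\eta\delta_0^2$. Let $\mathcal K\subset\mathbb R^k$ be the intersection of $\ker(\Pi_{j_0}B)$ with the span of the eigenvectors of $(D^{-1}B)^*(D^{-1}B)$ whose eigenvalues are at most $\eta^3$. Its codimension is at most $j_0+\eta^{-3}$. Let $B'$ be the restriction of $B$ to $\mathcal K$. Then $tB'$ satisfies (13) with

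$$t^2=\frac{1-2\eta}{(1-\eta)^{-2}+\eta}\ge1-C\eta.$$

We have $\Xi(B)=\sum_i\|By_i\|^2$ for any basis $\{y_i\}$ that is orthonormal for the quadratic form $\|y\|^2+n\sigma^{-2}\langle By,\Theta By\rangle$. Each term is at most $w_n(\Theta)$, because $\|y\|\ge\|D^{-1}By\|$. Choosing a basis that extends one of $\mathcal K$ gives

$$\Xi(B')\ge\Xi(B)-(j_0+\eta^{-3})w_n(\Theta).$$

Apply (14) to $tB'$, take the supremum over $B$ and rescale $\eta$. ∎

### A.2 Proof of Theorem 2

Write $r=r_n(\Theta_{J,L})$ and $a_n^2=JL^2(\log n)^3/n$. Taking $B$ with the single column $D\phi_1$ in Lemma 2 gives $r\ge c/n$. By assumption $nra_n^2\to0$. Hence $a_n\to0$, $n_1\sim n/\log n$ and $n_2\sim n$. All bounds below are uniform over $\mathcal P(F)$.

The matrix $\mathrm{Cov}(V_t)$ is nonsingular, by (7) and $\sigma_0>0$. The estimator is invariant under invertible linear transformations of $V_t$, so we assume $\mathrm{Cov}(V_t)=I$. Let $Ah=E(V_0\langle W_0,h\rangle)$. The span of $V_0$ contains $\mathcal V_{J,L}$, so $A^*A\succeq\Theta_{J,L}$ and $r_n(A^*A)\le r$. By Lemma 4, the events

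$$\mathcal E_i=\{\|\widehat\Sigma_i-I\|+\|\widehat A_i-A\|\le Ca_n\},\qquad i=1,2,$$

have probability at least $1-Cn^{-2}$.

*Step 1: The value of the convex problem.* A minimizer $T$ of $R(\cdot,A)$ has $\|T\|_{\mathcal S}^2\le nr/\sigma^2$. On $\mathcal E_1$ it follows that $\|T(\widehat A_1-A)\|=o(1)$. On the same event, the objective in (5) equals $\{1+o(1)\}R(\cdot,\widehat A_1)$ uniformly. Lemma 2(ii) gives

$$R(\widehat T,\widehat A_1)\le\{1+o(1)\}\inf_TR(T,\widehat A_1)\le\{1+o(1)\}r. \tag{15}$$

In particular, $\|\widehat T\|_{\mathcal S}^2\le Cnr$ on $\mathcal E_1$.

*Step 2: The fitted instrument is nearly uncorrelated with neighboring errors.* Let $\sigma_u^2=\mathrm{Var}(u_t)$. Let $P$ be the matrix with columns $\mu_k/\sigma_u$, where $\mu_k=E(V_0u_k)$ and $0<|k|\le L$. It is the cross-covariance of two orthonormal systems, so $\|P\|\le1$. Since $V_0$ consists of differences, $\sum_k\mu_k=0$.

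Fix a unit vector $h$. Let $z=(Ah)^\top V_0$, the projection of $\langle W_0,h\rangle$ onto the span of $V_0$. Let $y=P^\top Ah$, so that $y_k=E(zu_k)/\sigma_u$ and $\sum_ky_k=0$. Put $\beta'=\beta_0-\Pi_J\beta_0$, and note that $\|\beta'\|^2\le Q/n$. The variable

$$\sum_ky_k(u_k+\langle W_k,\beta'\rangle)=\sum_ky_k(Y_k-\langle W_k,\Pi_J\beta_0\rangle)$$

lies in the span of $V_0$. It is therefore orthogonal to $\langle W_0,h\rangle-z$. As $W_0$ is uncorrelated with $u_k$ for $k\ne0$,

$$\sigma_u\|y\|^2=E\Big\{(\langle W_0,h\rangle-z)\sum_ky_k\langle W_k,\beta'\rangle\Big\}\le C(L/n)^{1/2}\|y\|.$$

Thus $\|P^\top A\|\le Ca_n$.

Let $A'=(I-PP^\top)\widehat A_1$. On $\mathcal E_1$ we have $\|\widehat T(A'-\widehat A_1)\|=o(1)$. Put

$$S=\{I+\widehat T(A'-\widehat A_1)\}^{-1},\qquad T'=S\widehat T(I-PP^\top).$$

Lemma 2(ii) gives $I-T'\widehat A_1=S(I-\widehat T\widehat A_1)$. Since $(I-PP^\top)^2\preceq I-PP^\top$,

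$$R(T',\widehat A_1)\le\{1+o(1)\}\Big\{R(\widehat T,\widehat A_1)-\frac{\sigma^2}n\|\widehat TP\|_{\mathcal S}^2\Big\}.$$

Comparison with (15) yields

$$\|\widehat TP\|_{\mathcal S}^2=o(nr)\qquad\text{on }\mathcal E_1. \tag{16}$$

*Step 3: The risk.* Let $\xi=n_2^{-1}\sum_{t\in\mathcal T_2}V_tu_t$. From (6),

$$\widetilde\beta-\beta_0=\{I+\widehat T(\widehat A_2-\widehat A_1)\}^{-1}\{\widehat T\xi-(I-\widehat T\widehat A_1)\beta_0\}. \tag{17}$$

On $\mathcal E_1\cap\mathcal E_2$ the inverse exists and has norm at most $1+o(1)$.

Let $\mathcal F$ be generated by all the $X_t$ and by $(e_t,\varepsilon_t)$, $t\le m$. Then $\widehat T$, $\widehat A_1$ and $\mathcal E_1$ are $\mathcal F$-measurable. The vector $V_t$ is affine in the noise variables and does not involve $(e_t,\varepsilon_t)$. Hence $E(\xi\mid\mathcal F)=0$.

For distinct $t,k\in\mathcal T_2$, expand $V_t$ and $V_k$ in the noise at times $k$ and $t$, respectively. Only the term containing both contributes, so

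$$E\{\langle\widehat TV_t,\widehat TV_k\rangle u_tu_k\mid\mathcal F\}=\langle\widehat T\mu_{k-t},\widehat T\mu_{t-k}\rangle,$$

where $\mu_l=0$ for $|l|>L$. Adding the diagonal terms gives

$$E(\|\widehat T\xi\|^2\mid\mathcal F)\le\frac{\sigma^2}{n_2}\Big[E\{\mathrm{tr}(\widehat T\widehat\Sigma_2\widehat T^*)\mid\mathcal F\}+\|\widehat TP\|_{\mathcal S}^2\Big].$$

By (15), (16) and $E\|\widehat\Sigma_2-I\|=o(1)$,

$$E\{1_{\mathcal E_1}\|\widehat T\xi-(I-\widehat T\widehat A_1)\beta_0\|^2\}\le E\{1_{\mathcal E_1}R(\widehat T,\widehat A_1)\}+o(r)\le\{1+o(1)\}r.$$

Projection onto $\mathcal B$ does not increase the error. The complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $CQn^{-2}=o(r)$. The result follows from (17). ∎

### A.3 Proof of Theorem 3

Write $r=r_n(\Theta)$. By Theorems 1 and 2, it suffices to show that $r_n(\Theta_{J,L})\le\{1+o(1)\}r$.

*Step 1: Truncating the lags.* Fix $h$, and let $z=\bar h-\bar F^{-1}\bar H\bar h$ be the transfer function in Lemma 1. Condition 2(i) and (7) give

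$$\|z(\omega)\|+|\omega|\,\|z'(\omega)\|\le C\|h\|,\qquad\langle\bar h-z,\bar F(\bar h-z)\rangle\le C\|h\|^2.$$

Take $\varpi=n^{-1.2\delta}$ and $\varpi'=n^{-1.1\delta}$. Condition 1, with $\omega'=\omega\varpi'/\varpi$, gives

$$\int_{|\omega|\le2\varpi}\langle h,Fh\rangle\le C\Big(\frac\varpi{\varpi'}\Big)^{1-\rho}\int_{|\omega|\le2\varpi'}\langle h,Fh\rangle\le C\Big(\frac\varpi{\varpi'}\Big)^{1-\rho}\{\langle h,\Theta h\rangle+\varpi'\|h\|^2\}.$$

Also $\langle z,\bar Fz\rangle\le2\langle h,Fh\rangle+C\|h\|^2$. Lemma 5 with $k=1$ therefore yields

$$\Theta-\Theta_{\infty,L}\preceq o(1)\,\Theta+o(n^{-\delta})I.$$

*Step 2: Truncating the scores.* Let $\xi=\sum_{0<|k|\le L}\xi_k$, with $\xi_k\in\mathcal L_k$, be the projection of $\langle W_0,h\rangle$ onto $\mathcal V_{\infty,L}$. Write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k'$ is the projection onto $\mathcal L_k^J$. Let $\xi'$ and $\xi''$ be the corresponding sums.

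This projection acts in the same way on every coefficient, so the coefficients still sum to zero. Thus $\xi'\in\mathcal V_{J,L}$ and $\xi''\in\mathcal V_{\infty,L}$, which gives

$$\mathrm{Var}(\xi'')=\mathrm{Cov}(\xi'',\langle W_0,h\rangle-\xi').$$

By (7), $\sum_k\mathrm{Var}(\xi_k')\le C\|h\|^2$ and $\sum_k\mathrm{Var}(\xi_k'')\le C\,\mathrm{Var}(\xi'')$. Apply Condition 2(ii) to $\langle W_0,h-\Pi_Jh\rangle$, and Condition 2(iii) to the remaining pairs of terms. The right side is then at most $CLJ^{-\gamma}\|h\|\,\mathrm{Var}(\xi'')^{1/2}$. Hence

$$\Theta_{\infty,L}-\Theta_{J,L}\preceq CL^2J^{-2\gamma}I=o(n^{-\delta})I.$$

*Step 3: Comparing the risks.* Since $nr=O(n^\delta)$, there is $\epsilon_n\to0$ with

$$\Theta_{J,L}+\epsilon_n(nr)^{-1}I\succeq(1-\epsilon_n)\Theta.$$

Define operators into $\mathcal H\oplus\mathcal H$ by $Ah=(\Theta_{J,L}^{1/2}h,\{\epsilon_n/(nr)\}^{1/2}h)$ and $A'h=(\Theta_{J,L}^{1/2}h,0)$. Lemma 2(i) provides $T$ with $R(T,A)\le r/(1-\epsilon_n)$. Then $\|T(A'-A)\|^2\le C\epsilon_n$, and Lemma 2(ii) completes the proof. ∎

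### A.4 Proof of Theorem 4

Condition 1 holds with $\rho=2d$.

*Step 1: The operator $\Theta$.* Put $x_j=\lambda_j/\nu_j$, and define

$$\Psi(x)=\int\frac{x^2g^2}{1+xg},\qquad y(x)=\int\frac{xg}{1+xg}=x-\Psi(x).$$

By (3), $H=\mathrm{diag}[\nu_j/\{1-y(x_j)\}]$ and $\Theta=\mathrm{diag}(\theta_j)$, where

$$\theta_j=\nu_j\Phi(x_j),\qquad\Phi(x)=\Psi(x)-\frac{y(x)^2}{1-y(x)}.$$

The function $\Phi$ is positive for $x>0$, since $g$ is not constant. As $x\to0$, we have $y(x)\sim x$ and

$$\Psi(x)\sim\begin{cases}x^2\int g^2,&d<1/4,\\ (2G^2/\pi)\,x^2\log(1/x),&d=1/4,\\ p\,(Gx)^p/|\sin\pi p|,&d>1/4,\quad p=1/(2d).\end{cases}$$

The first case follows by dominated convergence. In the other two, frequencies outside a fixed neighborhood of zero contribute $O(x^2)$. Near zero, use $g\sim G|\omega|^{-2d}$ and substitute $|\omega|=(Gxt)^p$. This gives $p(Gx)^p/\pi$ times the integral of $t^{p-2}/(1+t)$ from zero to a limit of order $1/x$. That integral is asymptotic to $\log(1/x)$ if $p=2$, and tends to $\pi/|\sin\pi p|$ if $1<p<2$.

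It follows that $\theta_j\sim\vartheta_nj^{-\kappa}$ when $d\ne1/4$, in which case $\vartheta_n$ is constant. When $d=1/4$,

$$\theta_j\sim\frac{2G^2c_X^2(a-b)}{\pi c_e}\,j^{-\kappa}\log j.$$

*Step 2: Pinsker's calculation.* Let $M$ solve $(\sigma^2/n)\sum_j\theta_j^{-1}j^s(M^s-j^s)_+=Q$, and put $\ell_j=\{1-(j/M)^s\}_+$. Use $T=\mathrm{diag}(\ell_j\theta_j^{-1/2})$ in (4). In Lemma 2, use the diagonal $B$ with squared entries $\sigma^2\ell_j/\{n\theta_j(1-\ell_j)\}$, $j<M$. The resulting upper and lower bounds agree, so

$$r_n(\Theta)=QM^{-2s}+\frac{\sigma^2}n\sum_j\frac{\ell_j^2}{\theta_j}=\frac{\sigma^2}n\sum_j\frac{\ell_j}{\theta_j}.$$

Summing these regularly varying sequences gives

$$M^{2s+\kappa+1}\sim\frac{(s+\kappa+1)(2s+\kappa+1)Q\vartheta_nn}{s\sigma^2},\qquad r_n(\Theta)\sim\frac{2s+\kappa+1}{\kappa+1}QM^{-2s}. \tag{18}$$

Thus $r_n(\Theta)$ is equivalent to (9). Since $\theta_j\ge cj^{-\kappa}$, we also have $w_n(\Theta)\le Cn^{-2s/(2s+\kappa)}=o\{r_n(\Theta)\}$. Theorem 1 gives the lower bound in (i), for every $s>0$.

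*Step 3: The upper bound.* The score series are mutually uncorrelated. So $\Theta_{J,L}=\mathrm{diag}(\theta_j')$, and its first $J$ entries agree with those of $\Theta_{\infty,L}$. For large $n$, $M\le J$.

With $x=x_j$, the transfer function of $\langle Z_0,\phi_j\rangle$ is $(\lambda_j+\nu_j)^{1/2}z_x\phi_j$, where

$$z_x=1-\frac{\{1-y(x)\}^{-1}}{1+xg}.$$

We have $1\le\{1-y(x)\}^{-1}\le1+x$, $g\ge c$ and $|g^{(k)}|\le C_k|\omega|^{-k}g$. Hence, uniformly in $x\le x_1$,

$$z_x^2(1+xg)\le C\min(x^2g^2,xg),\qquad|z_x^{(k)}(\omega)|\le C_k|\omega|^{-k}.$$

Apply Lemma 5 with $\varpi=L^{-1+\epsilon}$, for a small fixed $\epsilon>0$. For $j\le M$ it gives

$$0\le1-\frac{\theta_j'}{\theta_j}\le\frac C{\Phi(x_j)}\int_{|\omega|\le2\varpi}\min(x_j^2g^2,x_jg)+\frac{C_kL^{-2k\epsilon}}{\Phi(x_j)}. \tag{19}$$

Since $s\ge\kappa>1$, $L$ grows as a power of $n$. The last term therefore tends to zero uniformly for a large fixed $k$.

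If $d<1/4$, the first term is at most $C\varpi^{1-4d}\to0$. If $d\ge1/4$, then $\Phi(x_j)\ge cx_j^{1/(2d)}$, and the first term is at most $C(\varpi M^{\kappa-b})^{1-2d}$. This tends to zero for small $\epsilon$, because

$$\frac{\kappa-b}{2s+\kappa+1}<\frac{\kappa-1}{2s+\kappa+1}\le\frac{s-1}{3s+1}.$$

So (19) tends to zero uniformly in $j\le M$. Using the same weights $\ell_j$, with $\theta_j'$ in place of $\theta_j$, gives $r_n(\Theta_{J,L})\le\{1+o(1)\}r_n(\Theta)$. Finally,

$$JL^2r_n(\Theta)\le Cn^{1/(2s)-2/(3s+1)},$$

and the exponent is negative. Theorem 2 proves (i).

*Step 4: Known noise covariance.* Repeat Appendix A.1 with $C_e=\mathrm{diag}(\nu_j)$, $\beta=h$, $\delta_0=\eta$ and $v=\mathrm{diag}\{1-y(x_j)\}h$, keeping (11). Again $C_e\beta=Hv$. The conditional mean of $Y_t$ is now $\langle Z_t,h\rangle+\langle\Delta_t,h-v\rangle$. Its variance is $\langle h,\Theta^\circ h\rangle$, where

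$$\Theta^\circ=\mathrm{diag}\{\nu_j\Psi(x_j)\}\succeq\Theta.$$

The derivative $\dot v$ in direction $x$ satisfies $\langle\dot v,\Theta\dot v\rangle\le\langle x,\Theta^\circ x\rangle$. Hence (12) holds with $\Theta^\circ$ in place of $\Theta$, and Steps 3 and 4 of that proof are unchanged.

By Step 1 above, $\Psi(x)/\Phi(x)$ has a finite limit as $x\to0$, and this limit is one when $d\ge1/4$. The calculation in Step 2 then gives $\mathcal R_n^\circ\ge\{1-o(1)\}r_n(\Theta^\circ)$, with $r_n(\Theta^\circ)\asymp r_n(\Theta)$ in general and $r_n(\Theta^\circ)\sim r_n(\Theta)$ when $d\ge1/4$. Since $\mathcal R_n^\circ\le\mathcal R_n(F)$, part (ii) follows. ∎

## Appendix B: Technical lemmas

Condition 1 is assumed throughout. The *transfer function* of $\sum_k\langle W_k,x_k\rangle$ is $\sum_kC_W^{1/2}x_ke^{ik\omega}$. We write $\bar h=C_W^{1/2}h$.

### B.1 Lemma 1 and its proof

**Lemma 1.** *Let $\bar H=(\int\bar F^{-1})^{-1}$. The transfer function of $\langle Z_0,h\rangle$ is $\bar h-\bar F^{-1}\bar H\bar h$, and*

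$$H=C_W^{1/2}\bar HC_W^{1/2},\qquad c_0I\preceq\bar H\preceq I. \tag{20}$$

*The spectral density of $\langle\Delta_t,v\rangle$ is at most $C\|v\|^2$. Consequently, for any square integrable $\xi$,*

$$\sum_t\mathrm{Cov}(\langle\Delta_t,v\rangle,\xi)^2\le C\|v\|^2\,\mathrm{Var}(\xi). \tag{21}$$

**Proof.** Consider the functions $y$ with $y(-\omega)=\overline{y(\omega)}$ and finite squared norm $\int\langle y,\bar Fy\rangle$. By (7), truncation and Fejér summation show that trigonometric polynomials are dense in this space. Transfer functions therefore identify it isometrically with the closed span of all the scores.

Since $\bar F\succeq c_0I$, the map $y\mapsto\int y$ is continuous. So the span of the scores at nonzero times corresponds to $\{y:\int y=0\}$. The function $y=\bar F^{-1}\bar H\bar h$ is orthogonal to this subspace and satisfies $\int(\bar h-y)=0$. It thus represents $\langle\Delta_0,h\rangle$.

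Its squared norm is $\langle\bar h,\bar H\bar h\rangle\le\|\bar h\|^2$. Together with (7), this gives (20). Its spectral density is $\langle y,\bar Fy\rangle\le c_0^{-1}\|\bar h\|^2$. Hence $\mathrm{Var}\sum_tc_t\langle\Delta_t,v\rangle\le C\|v\|^2\sum_tc_t^2$, and (21) follows by duality. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *(i) The infimum in (4) is attained and equals*

$$\sup_B\mathrm{tr}\{B(I+n\sigma^{-2}B^*A^*AB)^{-1}B^*\},$$

*where the supremum is over all $k$ and all injective $B:\mathbb R^k\to\mathcal H$ with $\|D^{-1}B\|_{\mathcal S}\le1$. In particular, $r_n$ is decreasing in the operator order, and $r_n(t\Theta)\le r_n(\Theta)/t$ for $0<t\le1$.*

*(ii) If $\|T(A'-A)\|\le\epsilon<1$ and $S=\{I+T(A'-A)\}^{-1}$, then*

$$I-STA'=S(I-TA),\qquad R(ST,A')\le(1-\epsilon)^{-2}R(T,A).$$

**Proof.** The quantity $R(T,A)$ is the supremum of

$$\mathrm{tr}\{(I-TA)DGD(I-TA)^*\}+\sigma^2n^{-1}\|T\|_{\mathcal S}^2$$

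over finite-rank $G\succeq0$ with $\mathrm{tr}\,G\le1$. By comparison with $T=0$, all minimizations may be restricted to the weakly compact ball $\|T\|_{\mathcal S}^2\le nQ/\sigma^2$. The expression is convex and weakly lower semicontinuous in $T$, and affine in $G$. Under these conditions the minimum and supremum can be interchanged (Fan, 1953).

Write $DGD=BB^*$. Minimizing the quadratic $\|(I-TA)B\|_{\mathcal S}^2+\sigma^2n^{-1}\|T\|_{\mathcal S}^2$ gives the trace in (i). For (ii), multiply the identity by $S^{-1}$ and use $\|S\|\le(1-\epsilon)^{-1}$. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *Any linear combination of the coordinates of $V_t$ with unit variance has spectral density at most $CL$.*

**Proof.** The combination has the form $\sum_{0<|k|\le L}(\langle W_{t+k},x_k\rangle+y_ku_{t+k})$, with $\sum_kx_k=0$. Since $\{\varepsilon_t\}$ is independent of the other sequences, $\sigma_0^2\sum_ky_k^2\le1$. So the part involving $u$ has variance at most $C$ and spectral density at most $CL$. The part involving $W$ then has variance at most $C$.

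Let $x(\omega)=\sum_kx_ke^{ik\omega}$. The Dirichlet kernel $\mathcal D$ of order $L$ satisfies

$$|\mathcal D(t)|+L^{-1}|\mathcal D'(t)|\le\frac{CL}{1+L|t|},\qquad|t|\le\pi.$$

Because $x(0)=0$, we have $x(\omega)=\int f(\omega')x(\omega')$ for either $f(\omega')=\mathcal D(\omega-\omega')$ or $f(\omega')=\mathcal D(\omega-\omega')-\mathcal D(-\omega')$. Condition 1 and the Cauchy–Schwarz inequality give

$$\|F(\omega)^{1/2}x(\omega)\|^2\le C\int|f(\omega')|^2(1+|\omega'/\omega|)^\rho,$$

where the integral is over $\omega'$.

If $|\omega|\ge1/L$, use the first kernel. With $t$ the circular distance between $\omega$ and $\omega'$, the integrand is at most $CL^2(1+Lt)^{\rho-2}$.

If $|\omega|<1/L$, use the second kernel, which is bounded by $CL^2|\omega|/(1+L|\omega'|)$. Since $1+|\omega'/\omega|\le(1+L|\omega'|)/(L|\omega|)$, the integrand is at most $CL^2(1+L|\omega'|)^{\rho-2}$.

In both cases the integral is at most $CL$, because $\rho<1$. ∎

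### B.4 Lemma 4 and its proof

**Lemma 4.** *In the setting of Appendix A.2, $\Pr(\mathcal E_i)\ge1-Cn^{-2}$ and $E\|\widehat\Sigma_i-I\|\le Ca_n$ for $i=1,2$.*

**Proof.** Let $\zeta$ have independent standardized coordinates with bounded sub-Gaussian norms. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$|\zeta^\top G\zeta-\mathrm{tr}\,G|\le C(\|G\|_{\mathcal S}\sqrt x+\|G\|x)$$

with probability at least $1-2e^{-x}$. It extends to infinite sequences by approximation. Let $y$ and $y'$ be random vectors that are linear in $\zeta$, with $\|\mathrm{Cov}(y)\|\le CL$. With the same probability,

$$|y^\top y'-Ey^\top y'|\le C\{xL\,\mathrm{tr}\,\mathrm{Cov}(y')\}^{1/2}+Cx\{L\|\mathrm{Cov}(y')\|\}^{1/2}. \tag{22}$$

By Lemma 3, this applies to $y=(v^\top V_t)_{t\in\mathcal T_i}$ for any unit vector $v$.

Take $y'=y$ and a $1/4$-net of the unit sphere with at most $9^q$ points. With probability at least $1-2e^{-x}$,

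$$\|\widehat\Sigma_i-I\|\le C\big[\{L(q+x)/n_i\}^{1/2}+L(q+x)/n_i\big].$$

Setting $x=2\log n$, and separately integrating the tail, gives both claims for $\widehat\Sigma_i$.

Next take $y'=(\langle W_t,\phi_j\rangle)_{t\in\mathcal T_i}$, and bound $\|\mathrm{Cov}(y')\|$ by its trace. By (22), each entry in the $j$th column of $\widehat A_i-A$ has $L_p$ norm at most $Cp\{L\langle\phi_j,C_W\phi_j\rangle/n_i\}^{1/2}$, for $p\ge2$. Minkowski's inequality gives

$$(E\|\widehat A_i-A\|_{\mathcal S}^p)^{1/p}\le Cp\,(qL\,\mathrm{tr}\,C_W/n_i)^{1/2}.$$

Markov's inequality with $p=2\log n$ completes the proof. ∎

### B.5 Lemma 5 and its proof

**Lemma 5.** *Let $z$ be the transfer function of $\langle Z_0,h\rangle$. Suppose that it is $k$ times continuously differentiable on the circle away from zero, with $\|z^{(i)}(\omega)\|\le\Lambda|\omega|^{-i}$ for $0\le i\le k$. Then, for $0<\varpi<1$,*

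$$\langle h,(\Theta-\Theta_{\infty,L})h\rangle\le C\int_{|\omega|\le2\varpi}\langle z,\bar Fz\rangle+C_k\Lambda^2(L\varpi)^{-2k}.$$

**Proof.** Take a smooth even $\chi$ with values in $[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. The periodic function $y=\chi(\cdot/\varpi)z$ satisfies $\|y^{(k)}\|\le C_k\Lambda\varpi^{-k}$.

By Jackson's theorem, convolution with a suitable real even kernel gives a trigonometric polynomial $p$ of degree at most $L$ with $\sup\|p-y\|\le C_kL^{-k}\sup\|y^{(k)}\|$ (DeVore and Lorentz, 1993, Chapter 7). The construction is linear, so it applies to Hilbert-valued functions. Write $\epsilon=\sup\|p-y\|\le C_k\Lambda(L\varpi)^{-k}$, and put

$$\widetilde p(\omega)=p(\omega)-p(0)\cos\omega-(1-\cos\omega)\int p.$$

Then $\widetilde p(0)=0$ and $\int\widetilde p=0$, so $\widetilde p$ represents an element of $\mathcal V_{\infty,L}$. Since $y(0)=0$ and $\int z=0$,

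$$\sup\|\widetilde p-y\|\le4\epsilon+2\int_{|\omega|\le2\varpi}\|z\|.$$

The left side of the lemma is the squared distance from $\langle Z_0,h\rangle$ to $\mathcal V_{\infty,L}$. By (7), it is at most

$$2\int\langle z-y,\bar F(z-y)\rangle+C\sup\|\widetilde p-y\|^2.$$

The result follows from $\|z\|^2\le c_0^{-1}\langle z,\bar Fz\rangle$ and the Cauchy–Schwarz inequality. ∎

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, **13**, 225–235.

Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *The Annals of Statistics*, **38**, 3352–3386.

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, **4**, 259–273.

Chakraborty, A. and Panaretos, V. M. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

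Chang, J., Chen, C., Qiao, X. and Yao, Q. (2024). An autocovariance-based learning framework for high-dimensional functional time series. *Journal of Econometrics*, **239**, 105385.

Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. *Journal of Business & Economic Statistics*, **40**, 444–457. arXiv:1806.05471.

Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli*, **7**, 913–934.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, **39**, 42–47.

Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. *Journal of Econometrics*, **186**, 465–476.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

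Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35**, 70–91.

Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *Journal of Econometrics*, **30**, 203–238.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics*, **49**, 3206–3227.

Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.

Li, D., Robinson, P. M. and Shang, H. L. (2020). Long-range dependent curve time series. *Journal of the American Statistical Association*, **115**, 957–971.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics*, **39**, 1471–1495.

Nam, K. and Seo, W.-K. (2025). Functional regression with nonstationarity and error contamination: application to the economic impact of climate change. arXiv:2509.08591.

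Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *The Annals of Statistics*, **52**, 2816–2850.

Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *Journal of Statistical Planning and Inference*, **13**, 297–318.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16**, 120–133.

Robinson, P. M. (1986). On the errors-in-variables problem for time series. *Journal of Multivariate Analysis*, **19**, 240–250.

Robinson, P. M. (1994). Semiparametric analysis of long-memory time series. *The Annals of Statistics*, **22**, 515–539.

Rozanov, Y. A. (1967). *Stationary Random Processes*. Holden-Day, San Francisco.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, **18**, no. 82.

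Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Seong, D. and Seo, W.-K. (2021). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.

Sueishi, N. (2026). Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley, New York.
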